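\documentclass{llncs}
\usepackage{amssymb,amsmath,framed}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\MAC}{\mathsf{MAC}}
\newcommand{\Sk}{\mathsf{Sk}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\Hm}{\widetilde{\mathsf H}_\infty}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\bits}{\{0,1\}}

\begin{document}
\title{The Secret Key Capacity of Corrupted Channels under Bounded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Safavi-Naini and Wang showed that two parties who share nothing can agree on a key over a large-alphabet channel whose symbols are partly read and partly corrupted. They asked about small alphabets, and about other measures of leakage and corruption. We let the adversary see each message in full and replace it by any word allowed by an arbitrary relation. Between rounds she may store any information whose size is a fraction $\rho_r$ of the communication. We assume a fixed schedule of long messages, and that the covering exponent $c$ of the relation exists.

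With a storage budget for each round, the secret key capacity is $(c-\rho_r)^+$, and five rounds achieve it. With one budget for the whole protocol the capacity is the same, unless every two messages can be corrupted into a common word. In that case it is $c-\rho_r$ for $\rho_r<c/2$ and zero for $\rho_r>c/2$. For a fraction $\rho_w$ of symbol errors in each message, over any alphabet, we approach capacity in polynomial time and a constant number of rounds. In particular, the binary capacity is $(1-H_2(\rho_w)-\rho_r)^+$ for every $\rho_w<1/2$.

We also treat protocols that may abort. On a fully controlled channel with a total budget $0<\rho_r<1/2$ their capacity is $1-\rho_r$, and five rounds are necessary and sufficient to achieve it.
\end{abstract}

\section{Introduction}

If Alice and Bob start with independent randomness and Eve records all of their communication, they cannot agree on an unconditionally secure key \cite{Mau93,Mau97}. Positive results usually give them correlated variables or an authenticated channel, or both.

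Safavi-Naini and Wang \cite{SW16} proposed to use nothing except the fact that Eve's control of the channel is partial. In each round their adversary reads a fraction $\rho_r$ of the symbols and adds noise to a fraction $\rho_w$, touching a fraction $\rho$ in all. They bound the key rate by $1-\rho$. They also give a protocol that approaches this rate when $\rho_r+2\rho_w<1+\rho$, over an alphabet that grows as the gap closes. The protocol has \emph{strong reliability}: Eve can neither learn the key nor prevent agreement. Their first two open questions ask for small alphabets, and for other ways of measuring leakage and corruption.

We address these questions together, for an adversary whose leakage is limited only in amount and whose corruption is limited by an arbitrary relation. For this adversary the capacity has an exact formula over every alphabet.

\subsection{Our work}

\noindent{\em Models and definition.}
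A channel specifies, for each $q$-ary word $x$, a set $N(x)$ of words that Eve may deliver in its place. Eve sees all of $x$ before she chooses, and her computation is unrestricted. What she carries from one round to the next is bounded. With a \emph{per-round budget} she adds at most $\rho_r n_i$ symbols to her memory in a round of length $n_i$. With a \emph{total budget} she has a rewritable memory of $\rho_r n$ symbols, where $n=\sum_i n_i$.

Only two properties of the channel matter. The first is its \emph{covering exponent} $c$, which we assume to exist: the smallest set that meets $N(x)$ for all $x$ of length $m$ has size $q^{(c+o(1))m}$. The second is whether the channel is \emph{confusable}, meaning that at all large lengths any two of the sets $N(x)$ intersect.

\medskip\noindent{\em Rate and impossibility results.}
For protocols with a fixed schedule of long messages, the capacity with strong reliability is
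\[
\mathsf C=\begin{cases}
0 & \text{for a total budget, a confusable channel and }\rho_r>c/2,\\
(c-\rho_r)^+ & \text{otherwise.}
\end{cases}
\]
Here $z^+=\max(z,0)$. We leave undecided the single point $\rho_r=c/2$ at which the capacity of a confusable channel jumps under a total budget.

For a fraction $\rho_w<1-1/q$ of symbol errors in each message, $c=1-H_q(\rho_w)$, where $H_q$ is the $q$-ary entropy function. This channel is confusable exactly when $\rho_w>1/2$. For bits, under either budget, we get
\[
\mathsf C=\bigl(1-H_2(\rho_w)-\rho_r\bigr)^+\qquad\text{for all }\rho_w<1/2.
\]
The range includes $\rho_w>1/4$, where no code of positive rate can be uniquely decoded.

With \emph{weak reliability} the parties may abort when Eve tampers. The same formula then holds, with $1$ in place of $c$ and ``fully controlled'' in place of ``confusable''. On a fully controlled channel with a total budget $0<\rho_r<1/2$, four rounds cannot achieve this capacity.

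\medskip\noindent{\em Constructions.}
Five rounds achieve the strong capacity under a per-round budget, and under a total budget with $\rho_r<c/2$. In the remaining case we use $O(\log(1/\xi))$ rounds to come within $\xi$ of it. These protocols use non-explicit codes. For symbol errors we give versions that run in polynomial time for each fixed $\xi$ and use $O(\log(1/\xi))$ rounds. The weak protocols have five rounds. All errors are $2^{-n^{\Omega(1)}}$.

The main difficulty is that at rate close to $c$ a receiver obtains only a list of candidates. Eve chooses the false candidates, possibly as functions of the true one, and there is no key with which to tell them apart. We authenticate a party by its ability to remember an earlier long message. That party holds only a list for the message and a list for the challenge, so it must answer for every pair. We arrange that these answers do not help Eve authenticate anything else.

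\subsection{Motivation and applications}

One motivation in \cite{SW16} is resistance to mass surveillance. An operation that watches many links may receive each of them perfectly and still be unable to keep all that it receives. Our adversary has this limitation, and she may also jam. The model does not assume that she stores individual symbols, or that her interference is additive. Erasures, insertions and deletions are covered by the same theorem as symbol errors. The honest parties keep the whole transcript of their own link, so on that link they have more memory than Eve.

\subsection{Relation to previous work}

\noindent{\bf Adversarial wiretap channels.}
The adversary of \cite{WS16,SW16} is a per-round adversary in our sense, so our protocols work against her. As $q$ grows, our rate tends to $(1-\rho_r-\rho_w)^+$. This is the bound of \cite{SW16} when the read and write sets may be disjoint, so in that limit a full view and arbitrary leakage cost nothing. For bits, Wang \cite{Wan16}, building on Dey, Jaggi and Langberg \cite{DJL19}, achieved $1-H_2(\rho_w)-\rho_r$ in one round with random codes; see also \cite{RNBLP23}. Those proofs need the errors to depend on a limited view. Our upper bound uses Eve's full view, and it does not determine the fixed-alphabet capacity against the weaker adversary of \cite{SW16}.

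\medskip\noindent{\bf Bounded storage.}
The bounded storage model \cite{Mau92,CM97} normally assumes a short key or an authenticated channel, and aims at honest parties with little memory. Authentication in this model is studied in \cite{DQW22}, and mass surveillance in \cite{GWZ23}.

The closest work to our weak protocols is that of Fleischhacker et al.\ on interactive non-malleable codes \cite{FGJPR19}, extended in \cite{FGS23}. It uses non-malleable extractors to exchange a key, without setup, against a tampering adversary with bounded state. The parties there may abort. To our knowledge, the optimal rate, the storage threshold and the number of rounds needed for that rate were not known. Broadbent, Kapshikar and Rochette \cite{BKR26} obtain keyless secrecy with abort from quantum communication and a bound on circuit size. Codes for space-bounded online channels \cite{GS16,SS21} address one-way reliability against an adversary who reads symbol by symbol.

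\medskip\noindent{\bf Other works.}
Several of our tools are known. The link between covering and list decoding goes back to \cite{Lov75,Eli88}, and pruning a list with a short hash to \cite{Gur03,Lan04}. Our impersonation attack is a symmetrization argument, as in \cite{CN88,DDWY93}. Our tag is the correlation breaker with advice of Chattopadhyay, Goyal and Li \cite{CGL16}, which rests on \cite{DP07,DW09,Coh15}. We include a proof of the form that we need. The efficient transmission combines error scrambling \cite{Smi07} with shrinking corrections of the kind used in feedback coding \cite{OW98}.

\section{Definitions of Key Agreement Protocol}

Let $\Sigma$ be an alphabet of size $q\ge2$. Logarithms are binary unless a base is shown, and $\SD$ is statistical distance.

\subsection{Channel Models}

\begin{definition}
A \emph{channel} assigns to each $x\in\Sigma^m$, $m\ge1$, a nonempty set $N(x)\subseteq\mathcal Y_m$, where $\log|\mathcal Y_m|=O(m)$. A \emph{cover} is a subset of $\mathcal Y_m$ that meets every $N(x)$, and $\tau_m$ is the least size of a cover. We assume throughout that the \emph{covering exponent}
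\[
c=\lim_{m\to\infty}\tfrac1m\log_q\tau_m
\]
exists. The channel is \emph{separable} if for infinitely many $m$ there are $u,v\in\Sigma^m$ with $N(u)\cap N(v)=\emptyset$. Otherwise it is \emph{confusable}. It is \emph{fully controlled} if, for all large $m$, every $x\in\Sigma^m$ has $\Sigma^m\subseteq N(x)$.
\end{definition}

In the \emph{Hamming channel}, $N(x)$ is the ball of radius $\rho_w m$ around $x$, with $\rho_w<1-1/q$. The standard bounds for covering codes give $c=1-H_q(\rho_w)$. Two disjoint balls exist if and only if $2\lfloor\rho_w m\rfloor<m$, so this channel is separable if and only if $\rho_w\le1/2$. For $\rho_w m$ erasures, $c=1-\rho_w$. For $\rho_w m$ insertions and deletions, $\tau_{m+m'}\le\tau_m\tau_{m'}$, so $c$ exists.

\subsection{Key Agreement Protocols}

A protocol has $\ell$ rounds. In round $i$ one party sends $x_i\in\Sigma^{n_i}$ and the other receives $y_i\in N(x_i)$. The speakers and lengths are fixed in advance, and $n=\sum_i n_i$. The parties have independent private coins. A party's messages and output are functions of its coins and of the words it has received.

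\begin{definition}
An \emph{adversary} has a random tape $\omega$, which she may always reread, and an initially empty state. In round $i$ she computes $y_i\in N(x_i)$ and a new state $\sigma_i$ as arbitrary functions of $(\omega,\sigma_{i-1},x_i)$. Her view is $Z=(\omega,\sigma_\ell)$. Let $0\le\rho_r\le1$.
\begin{enumerate}
\item She has a \emph{per-round budget} if $\sigma_i$ is $\sigma_{i-1}$ followed by $\lfloor\rho_r n_i\rfloor$ symbols of $\Sigma$.
\item She has a \emph{total budget} if each $\sigma_i$ lies in $\Sigma^{\lfloor\rho_r n\rfloor}$.
\end{enumerate}
\end{definition}

An adversary with a total budget can simulate one with a per-round budget.

\begin{definition}
Let $K_A,K_B\in\cK\cup\{\perp\}$ be the outputs. For $P\in\{A,B\}$, let $U_P$ be $\perp$ if $K_P=\perp$, and a fresh uniform element of $\cK$ otherwise. An $(\epsilon,\delta)$-protocol satisfies secrecy and one of the two reliability conditions below, against every adversary.
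\begin{enumerate}
\item \emph{Secrecy:} $\SD((K_P,Z),(U_P,Z))\le\epsilon$ for both $P$.
\item \emph{Strong reliability:} the outputs are never $\perp$, and $\Pr[K_A\ne K_B]\le\delta$.
\item \emph{Weak reliability:} the outputs are two different elements of $\cK$ with probability at most $\delta$. If all messages are delivered unchanged, then $\Pr[K_A=K_B\ne\perp]\ge1-\delta$.
\end{enumerate}
Weak reliability is considered only for channels with $x\in N(x)$ for all $x$.
\end{definition}

The rate of a protocol is $\frac1n\log_q|\cK|$. A rate $R$ is \emph{achievable} if for each $\xi>0$ there is a sequence of protocols of rate at least $R-\xi$ with $\epsilon,\delta\to0$ and $\min_i n_i\to\infty$. The last condition excludes messages so short that the corruption budget rounds down to nothing. The number of rounds may grow. The \emph{capacity} is the largest achievable rate.

\begin{theorem}[Strong reliability]\label{th:strong}
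\begin{enumerate}
\item With a per-round budget, or with a total budget and $\rho_r<c/2$, the capacity is $(c-\rho_r)^+$. It is achievable in five rounds.
\item With a total budget and a separable channel, the capacity is $(c-\rho_r)^+$. A gap $\xi$ to capacity is attained in $O(\log(1/\xi))$ rounds.
\item With a total budget, a confusable channel and $\rho_r>c/2$, the capacity is zero.
\end{enumerate}
For the Hamming channel, each fixed gap $\xi$ in cases 1 and 2 is attained in polynomial time and $O(\log(1/\xi))$ rounds. All these protocols have $\epsilon,\delta\le2^{-n^{\Omega(1)}}$.
\end{theorem}

\begin{theorem}[Weak reliability]\label{th:weak}
The capacity is $1-\rho_r$ if the budget is per-round, or if $\rho_r<1/2$, or if the channel is not fully controlled. It is achievable in five rounds with $\epsilon,\delta\le2^{-n^{\Omega(1)}}$. With a total budget, a fully controlled channel and $\rho_r>1/2$, the capacity is zero.
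\end{theorem}

\section{Rate Bounds}

\subsection{Interactive key agreement}

\begin{lemma}\label{le:guess}
Suppose that $Z$ determines a subset of $\cK$ of size at most $G$ that contains $K_P$ with probability $\pi$. Then $\pi\le\epsilon+G/|\cK|$.
\end{lemma}
\begin{proof}
The subset contains $U_P$ with probability at most $G/|\cK|$.\qed
\end{proof}

\begin{lemma}\label{le:rect}
Suppose that each $y_i$ is a fixed function of $x_i$, and let $T=(y_1,\dots,y_\ell)$. For each party $P$ there is a function $g$ into $\cK$ with $\Pr[K_P=g(T)]\ge\Pr[K_A=K_B\ne\perp]$.
\end{lemma}
\begin{proof}
The event $T=t$ is the conjunction of a condition on Alice's coins and a condition on Bob's coins. So $K_A$ and $K_B$ are independent given $T$, and
\[
\Pr[K_A=K_B\ne\perp\mid T=t]\le\max_{z\in\cK}\Pr[K_P=z\mid T=t].
\]
Let $g(t)$ attain the maximum.\qed
\end{proof}

For strong reliability, fix a smallest cover at each length. Let $\phi(x)$ be an element of this cover in $N(x)$, and put $b_i=\lceil\log_q\tau_{n_i}\rceil$. For weak reliability put $\phi(x)=x$ and $b_i=n_i$. In both cases $\phi(x_i)$ is described by an index of $b_i$ symbols.

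\begin{theorem}\label{th:upper}
Under either budget, an $(\epsilon,\delta)$-protocol with $\epsilon+\delta<1$ satisfies
\[
\log_q|\cK|\le\sum_{i=1}^{\ell}\bigl(b_i-\lfloor\rho_r n_i\rfloor\bigr)^++\log_q\frac1{1-\epsilon-\delta}.
\]
Hence the strong capacity is at most $(c-\rho_r)^+$, and the weak capacity is at most $1-\rho_r$.
\end{theorem}
\begin{proof}
Eve delivers $\phi(x_i)$. She stores the first $\lfloor\rho_r n_i\rfloor$ symbols of its index, or the whole index if it is shorter. Let $b$ be the sum in the statement. Her view leaves at most $q^b$ possibilities for $T$, and so for $g(T)$. Lemmas~\ref{le:guess} and~\ref{le:rect} give $1-\delta\le\epsilon+q^b/|\cK|$. For the strong capacity, note that $b_i=(c+o(1))n_i$ uniformly in $i$ when $\min_i n_i\to\infty$.\qed
\end{proof}

\subsection{Impersonation under a total budget}

\begin{theorem}\label{th:twin}
Consider a strongly reliable protocol on a confusable channel, or a weakly reliable protocol on a fully controlled channel, with $\min_i n_i$ sufficiently large. Suppose that for one of the parties the $b_i$ of the rounds in which it receives sum to at most $\rho_r n$. Then, under a total budget, $\epsilon+\delta\ge1-1/|\cK|$.
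\end{theorem}
\begin{proof}
Say the party is Alice. In Bob's rounds Eve delivers $\phi(x_i)$ and stores it. She can therefore run a second copy of Alice, with coins taken from $\omega$, on the words that the real Alice receives. Let $x_i'$ be the messages of the copy and $K'$ its output. Then $K'$ is a function of $Z$.

On a confusable channel choose a symmetric function $\psi(x,x')\in N(x)\cap N(x')$. In Alice's rounds Eve delivers $\psi(x_i,x_i')$. By induction on the rounds, exchanging the coins of Alice and of the copy changes no delivered word. So it fixes $K_B$ and exchanges $K_A$ with $K'$. It also preserves the distribution of the coins. Hence $\Pr[K'=K_B]=\Pr[K_A=K_B]\ge1-\delta$.

On a fully controlled channel Eve delivers $x_i'$. Bob and the copy are then in an undisturbed execution, so $\Pr[K'=K_B\ne\perp]\ge1-\delta$. In both cases apply Lemma~\ref{le:guess} with $G=1$.\qed
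\end{proof}

One party receives in rounds of total length at most $n/2$. So when $\rho_r>c/2$ in the strong case, or $\rho_r>1/2$ in the weak case, the parties cannot agree on even one bit.

\subsection{Number of rounds}

\begin{theorem}\label{th:four}
On a fully controlled channel with a total budget $0<\rho_r<1/2$, every rate achievable with weak reliability in at most four rounds satisfies
\[
R\le\frac{2(1-\rho_r)^2}{2-\rho_r}<1-\rho_r.
\]
\end{theorem}
\begin{proof}
Write $r=\rho_r$, and measure entropy and length in $q$-ary symbols. Take a sequence of protocols with $\epsilon,\delta\to0$, $\min_i n_i\to\infty$ and rate tending to $R$. We may assume $R>(1-r)^2$, and $R\le1-r$ by Theorem~\ref{th:upper}. So $\iota=1-R/(1-r)$ lies in $[0,r)$. Let $T\in\Sigma^n$ be the transcript of an undisturbed execution.

\smallskip\noindent{\bf Step 1:} The transcript has high entropy. By Han's inequality \cite{Han78}, some set $J$ of $\lfloor rn\rfloor$ positions has $\sH(T_J)\ge(|J|/n)\sH(T)$. Eve can store $T_J$, so secrecy and continuity of entropy give $\sH(K_A|T_J)\ge(R-o(1))n$. Lemma~\ref{le:rect} and Fano's inequality give $\sH(K_A|T)=o(n)$. Therefore
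\[
(R-o(1))n\le\sH(T|T_J)\le(1-r+o(1))\,\sH(T),
\]
that is, $n-\sH(T)\le(\iota+o(1))n$.

\smallskip\noindent{\bf Step 2:} One party is cheap to simulate. By Theorem~\ref{th:twin}, each party receives more than $rn$ symbols. Some party receives at most one message before the last message that it sends. Otherwise each party would send exactly two messages, the second of them after both messages of the other party, which is impossible. Say this party is Alice.

Write $T=(T_1,T_2,T_3)$, where $T_1$ ends with Bob's first message, $T_2$ consists of Alice's later messages, and $T_3$ of Bob's later messages. Then $\sI(T_1;T_2)\le n-\sH(T)$. Harsha et al.\ \cite{HJMR10} show that, with a random tape independent of $T_1$, one can compute from $T_1$ a prefix-free description $M$ of expected length $\sI(T_1;T_2)+O(\log n)$, such that $M$ and the tape determine a sample from the law of $T_2$ given $T_1$. Fix $0<\eta<r-\iota$. By Markov's inequality, for large $n$ we have $|M|\le(\iota+\eta)n$ with probability at least $\eta/2$.

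\smallskip\noindent{\bf Step 3:} Eve takes Alice's place. She draws Alice's messages in $T_1$ from her tape. On seeing Bob's first message she computes $M$, stores it if $|M|\le(\iota+\eta)n$, and later sends the messages that it describes. The rest of her memory holds the first $(r-\iota-\eta)n-O(1)$ symbols sent by Bob.

In an undisturbed execution, $T_2$ is independent of Bob's coins given $T_1$. So without the length limit on $M$, Bob's execution would have exactly the undisturbed distribution. Bob sends fewer than $(1-r)n$ symbols. When $M$ fits, $Z$ therefore leaves at most $q^{(1-2r+\iota+\eta)n+O(1)}$ possibilities for his transcript. Lemmas~\ref{le:guess} and~\ref{le:rect}, with $\pi\ge\eta/2-\delta$, give $R\le1-2r+\iota+\eta$. Let $\eta\to0$ and substitute the value of $\iota$.\qed
\end{proof}

\section{Constructions}

The size parameter is $k$, and $\lambda=\lceil k^{1/8}\rceil$. \emph{Negligible} means $2^{-k^{\Omega(1)}}$. All statements are for large $k$.

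\subsection{Cryptographic primitives}

\subsubsection{Fingerprint and Message Authentication Code.}
Cut a string $x$ of at most $k$ bits into elements $x_1,x_2,\dots$ of $\mathbb F_{2^\lambda}$, and put $f_\alpha(x)=\sum_{i\ge1}x_i\alpha^i$. For distinct strings of equal length and uniform $\alpha$, the difference of their fingerprints takes any given value with probability at most $k2^{-\lambda}$. Put $\MAC_{(\kappa_1,\kappa_2)}(x)=f_{\kappa_1}(x)+\kappa_2$. With a uniform key, the code of one string lets a forger find the code of another with probability at most $k2^{-\lambda}$.

\subsubsection{Randomness Extractor.}
Let $\Hm(X|D)=-\log\mathbb E_D\max_x\Pr[X=x|D]$. Conditioning on $j$ further bits lowers this by at most $j$ \cite{DORS08}. We call $X$ \emph{$\varepsilon$-uniform given $D$} if $\SD((X,D),(U,D))\le\varepsilon$ for an independent uniform $U$. We use the strong extractors of \cite{GUV09}, in the average-case form of \cite{DORS08}.

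\begin{lemma}[\cite{GUV09,DORS08}]\label{le:ext}
For each $0<\xi<1$ there is a constant $C$ such that, whenever $k\ge h\ge C\log(k/\varepsilon)$, there is a polynomial-time function $\Ext$ on $k$-bit sources, with a seed of at most $C\log(k/\varepsilon)$ bits and $\lfloor(1-\xi)h\rfloor$ output bits, that has the following property. If $\Hm(X|D)\ge h$, and $W$ is a uniform seed independent of $(X,D)$, then $\Ext(X,W)$ is $\varepsilon$-uniform given $(D,W)$.
\end{lemma}

We may truncate the output and ignore surplus seed bits.

\subsubsection{List Transmission.}
A \emph{list transmission} consists of one or more rounds with the same sender, who may use fresh coins. At the end the receiver computes a list of $L$ strings, padded with zero strings if necessary. Its error is the largest probability, over inputs and over adversaries with unlimited memory, that the list omits the input.

\begin{lemma}\label{le:list}
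Let $0<\xi<c$. For large $j$, a string of $j$ bits has a list transmission of length at most $\lceil j/((c-\xi)\log q)\rceil$, in which each round has length $\Omega(j)$, and which has:
\begin{enumerate}
\item for every channel, one round, $L=O(1/\xi)$ and no error;
\item for the Hamming channel, $O(\log(1/\xi))$ rounds, $L$ depending only on $q$ and $\rho_w$, error $2^{-\Omega(\sqrt j)}$, and polynomial running time.
\end{enumerate}
\end{lemma}
Appendix~\ref{ap:list} gives the proof.

\subsubsection{Challenge Tags.}
The next primitive binds a string $\mu$ to knowledge of a source $X$ at the time of a challenge $S$. It stays secure when tags are also issued for tampered sources and challenges.

\begin{lemma}\label{le:tag}
Fix constants $t$ and $\gamma>0$, and let $a=O(\lambda)$. There are $d=\Theta(\lambda)$ and a polynomial-time function
\[
\Tag:\bits^k\times\bits^{d^4}\times\bits^a\to\bits^d
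\]
with the following property. Let $D,X,X^1,\dots,X^t$ be jointly distributed, with $\Hm(X|D)\ge\gamma k$. Let $S$ be uniform and independent of all of them, let $S^1,\dots,S^t$ be functions of $(D,S)$, and let $\mu\in\bits^a$ be any random variable. Then any function of
\[
D,\quad S,\quad\mu,\quad\bigl(\Tag(X^j,S^j,\mu)\bigr)_{j\le t}
\]
outputs a pair $(\mu',\Tag(X,S,\mu'))$ with $\mu'\ne\mu$ with probability at most $2^{-\lambda}$.
\end{lemma}
Appendix~\ref{ap:tag} gives the proof. A challenge has $d^4=O(\sqrt k)$ bits. We always take $t=L^2$.

\subsection{Interactive Key Agreement Protocol with Strong Reliability}

Fix a small $\xi>0$ and put $c'=c-\xi$. Every string below is sent by list transmission.

\begin{theorem}\label{th:I}
Suppose that $\rho_r<c'$ with a per-round budget, or $\rho_r<c'/2$ with a total budget. Protocol I is strongly reliable, with negligible $\epsilon$ and $\delta$. Its rate is at least $(1-\xi)(c'-\rho_r)-o(1)$.
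\end{theorem}

Let $\gamma>0$ be a constant smaller than $1-\rho_r/c'$ in the first case, and smaller than $1-2\rho_r/c'$ in the second. We use two extractors with error $2^{-\lambda}$ and seeds of $O(\lambda)$ bits. The first, $\Ext_0$, extracts $2\lambda$ bits from a $k$-bit source of entropy $\gamma k/2$. The second, $\Ext$, extracts $\lfloor(1-\xi)h\rfloor$ bits from a $2k$-bit source of entropy $h=2k(1-\rho_r/c')-k^{2/3}$.

\begin{framed}
\noindent{\bf Protocol I.} All random choices are uniform and independent.
\begin{enumerate}
\item R1: Alice sends a random $X_A\in\bits^k$. Bob obtains a list $\cL_1$.
\item R2: Bob sends a random $X_B\in\bits^k$. Alice obtains $\cL_2$.
\item R3: Alice sends a random challenge $S$. Bob obtains $\cL_3$.
\item R4: Bob chooses $\alpha$ and a seed $V$. He sends $\mu=(\alpha,f_\alpha(X_B),V)$ together with $\Tag(x,s,\mu)$ for all $(x,s)\in\cL_1\times\cL_3$.

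Alice accepts the first entry of her list whose first part $\mu'$ is accompanied by $\Tag(X_A,S,\mu')$. As her value of $X_B$ she takes the first element of $\cL_2$ that matches the fingerprint in $\mu'$.
\item R5: Each party computes $\kappa=\Ext_0(X_B,V)$ from its own values. Alice chooses $\beta$ and a seed $W$. She sends $\nu=(\beta,f_\beta(X_A),W)$ and $\MAC_\kappa(\nu)$.

Bob accepts the first entry of his list that has a valid code. As his value of $X_A$ he takes the first element of $\cL_1$ that matches its fingerprint.
\item Key derivation: each party computes $\Ext((X_A,X_B),W)$ from its own values.
\end{enumerate}
A party whose search fails \emph{stops}. It uses the zero string in any remaining transmission and outputs a fixed key.
\end{framed}

\noindent{\bf Secrecy and Reliability.}
Let $\Omega$ consist of Eve's tape and all coins used inside list transmissions. Let $\sigma$ be her state after R2, and put $D=(\Omega,\sigma)$. Her later states, and all later lists, are functions of $D$ and the inputs to the later transmissions made so far. The list $\cL_1$ is a function of $(\Omega,X_A)$.

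The last three transmissions carry $O(\sqrt k)$ bits, so
\begin{equation}\label{eq:len}
n\log q\le2k/c'+O(\sqrt k).
\end{equation}
Thus $\sigma$ has at most $2\rho_r k/c'+O(\sqrt k)$ bits, and
\begin{equation}\label{eq:joint}
\Hm(X_A,X_B|D)\ge2k(1-\rho_r/c')-O(\sqrt k).
\end{equation}
We also have
\begin{equation}\label{eq:each}
\Hm(X_A|D,X_B)\ge\gamma k,\qquad\Hm(X_B|D,X_A)\ge\gamma k.
\end{equation}
For a total budget this follows from the length of $\sigma$. For a per-round budget write $\sigma=(\sigma',\sigma'')$, where $\sigma'$ is a function of $(\Omega,X_A)$ and $\sigma''$ is a function of $(\Omega,\sigma',X_B)$. Each part has at most $\rho_r k/c'+O(1)$ bits. Given $(\Omega,X_B)$, the part $\sigma'$ determines $\sigma$. Given $(\Omega,X_A)$, the part $\sigma''$ does. This proves \eqref{eq:each}.

Define the \emph{ideal execution} by restricting the four searches to the true values. Alice accepts only an entry with $\mu'=\mu$ and a correct tag, and then looks for $X_B$ itself in $\cL_2$. Bob accepts only $\nu$ with a valid code, and then looks for $X_A$ itself in $\cL_1$. The string $\nu$ is defined whether or not Alice sends it. In this execution a party that does not stop outputs $K=\Ext((X_A,X_B),W)$. Let the bits $\chi_A$ and $\chi_B$ indicate the events $X_A\in\cL_1$ and $X_B\in\cL_2$.

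The next two lemmas do not assume that the lists contain the strings sent.

\begin{lemma}\label{le:sound}
The real and ideal executions differ with negligible probability.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:tag} to $X_A$ and $D$, with $(X^j,S^j)$ running over $\cL_1\times\cL_3$. The challenge is independent of $(D,X_A,\cL_1)$, and $\cL_3$ is a function of $(D,S)$. Alice's list in R4 contains at most $L^3$ pairs of a string and a tag. So she accepts some $\mu'\ne\mu$ with probability at most $L^32^{-\lambda}$.

The points $\alpha$ and $\beta$ are independent of $(X_A,X_B,\cL_1,\cL_2)$. So a false element of $\cL_1$ or $\cL_2$ matches the true fingerprint with probability at most $2Lk2^{-\lambda}$.

It remains to bound the probability that Bob accepts some $\nu'\ne\nu$ when Alice behaves ideally. Put
\[
G=(D,X_A,S,\alpha,f_\alpha(X_B),\chi_B,\beta,W).
\]
By \eqref{eq:each}, $\Hm(X_B|G)\ge\gamma k-\lambda-1$. The seed $V$ is independent of $(X_B,G)$, so $\kappa$ is $2^{-\lambda}$-uniform given $(G,V)$. The pair $(G,V)$ determines Bob's input to R4, whether Alice stops, and $\nu$. Bob's list in R5 is therefore a function of $(G,V,\MAC_\kappa(\nu))$. It contains a forgery with probability at most $(Lk+1)2^{-\lambda}$.\qed
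\end{proof}

\begin{lemma}\label{le:secret}
In the ideal execution, $K$ is $2^{-\lambda}$-uniform given $Z$ and the set of parties that stop.
\end{lemma}
\begin{proof}
Let $G'$ consist of $D$ together with $S$, Bob's input to R4, $\Tag(X_A,S,\mu)$, $\chi_A$, $\chi_B$, $\beta$, $f_\beta(X_A)$ and $\kappa$. These add $O(\sqrt k)$ bits to $D$, so \eqref{eq:joint} gives $\Hm(X_A,X_B|G')\ge h$. The seed $W$ is independent of $(X_A,X_B,G')$. Hence $K$ is $2^{-\lambda}$-uniform given $(G',W)$. This pair determines $Z$ and who stops.\qed
\end{proof}

Except with negligible probability, the two executions agree and each of the five lists contains the string sent. In that case Bob's true entry in R4 contains $\Tag(X_A,S,\mu)$, nobody stops, and both parties output $K$. With Lemma~\ref{le:secret}, this gives reliability and secrecy.

\medskip\noindent{\bf Rate.}
By \eqref{eq:len}, the rate is at least $\lfloor(1-\xi)h\rfloor/(2k/c'+O(\sqrt k))$, which tends to $(1-\xi)(c'-\rho_r)$. This proves Theorem~\ref{th:I}.

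\subsection{A Protocol with Strong Reliability over Separable Channels}

When a total budget exceeds $c/2$, only one party can send more than Eve can store. That party can still authenticate the other. In the opposite direction a constant number of reliable bits will be enough.

Let $m'$ be the largest length up to $\sqrt k$ at which there are words $u,v$ with $N(u)\cap N(v)=\emptyset$. Then $m'\to\infty$, and one round of length $m'$ carries one bit without error. For the Hamming channel, take two constant words and decode to the nearer one.

\begin{theorem}\label{th:II}
Suppose that the channel is separable and $\rho_r<c'$, with a total budget. Protocol II is strongly reliable, with negligible $\epsilon$ and $\delta$. Its rate is at least $(1-\xi)(c'-\rho_r)-o(1)$.
\end{theorem}

Put $a=(2L+1)\lambda$ and $h=k(1-\rho_r/c')-k^{2/3}$, and fix $0<\gamma<1-\rho_r/c'$. Let $\Ext$ extract $\lfloor(1-\xi)h\rfloor$ bits from a $k$-bit source of entropy $h$, with error $2^{-a-\lambda}$. Its seed has $\Theta(\lambda)$ bits.

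\begin{framed}
\noindent{\bf Protocol II.} Steps R1--R4 are list transmissions.
\begin{enumerate}
\item R1--R3: Alice sends a random $X\in\bits^k$, then a random challenge $S$, then a random seed $W$. Bob obtains $\cL_1,\cL_2,\cL_3$.
\item R4: Bob chooses a random $\alpha$. He sends
\[
\mu=\bigl(\alpha,\ (f_\alpha(x))_{x\in\cL_1},\ (f_\alpha(w))_{w\in\cL_3}\bigr)
\]
together with $\Tag(x,s,\mu)$ for all $(x,s)\in\cL_1\times\cL_2$.
\item R5: Alice accepts the first $\mu'$ that is accompanied by $\Tag(X,S,\mu')$. In its two sequences she finds the first positions $i$ and $j$ that match the fingerprints of $X$ and $W$. She sends $(i,j)$, one bit per round, using $u$ and $v$.
\item Key derivation: Alice outputs $K=\Ext(X,W)$. Bob applies $\Ext$ to entry $i$ of $\cL_1$ and entry $j$ of $\cL_3$.
\end{enumerate}
If a search fails, Alice stops: she sends $i=j=1$ and outputs a fixed key.
\end{framed}

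\begin{proof}[of Theorem~\ref{th:II}]
Here $n\log q\le k/c'+O(\sqrt k)$, which gives the rate. Let $D$ consist of $\Omega$ and Eve's state after R1. Then $\Hm(X|D)\ge k(1-\rho_r/c')-O(\sqrt k)$.

\smallskip\noindent{\bf Reliability.}
Apply Lemma~\ref{le:tag} with side information $(D,W)$. Alice accepts some $\mu'\ne\mu$ with probability at most $L^32^{-\lambda}$. A false element of $\cL_1$ or $\cL_3$ matches the true fingerprint with probability at most $2Lk2^{-\lambda}$. Outside these events, if Alice does not stop then $(i,j)$ points to $(X,W)$. If in addition the four lists contain the strings sent, she does not stop.

\smallskip\noindent{\bf Secrecy.}
At negligible cost we may assume that Alice considers only entries with $\mu'=\mu$. The tags depend on both $X$ and $W$, so Lemma~\ref{le:ext} does not apply directly. They depend on $W$ only through $\mu$, however, because $S$ is delivered before $W$ is sent.

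Put $G=(D,S,\alpha,f_\alpha(X),(f_\alpha(x))_{x\in\cL_1})$. For a fixed $\mu_0\in\bits^a$, let $\Theta(\mu_0)$ consist of $\Tag(X,S,\mu_0)$ and the values $\Tag(x,s,\mu_0)$ for $(x,s)\in\cL_1\times\cL_2$. The seed $W$ is independent of $(X,G,\Theta(\mu_0))$, and $\Hm(X|G,\Theta(\mu_0))\ge h$. Hence
\[
\SD\bigl((K,G,W,\Theta(\mu_0)),\,(U,G,W,\Theta(\mu_0))\bigr)\le2^{-a-\lambda}.
\]
Now $\mu$ is a function of $(G,W)$. So the same distance with $\Theta(\mu)$ in place of $\Theta(\mu_0)$ is a sum of $2^a$ terms, one for each event $\mu=\mu_0$, and each term is at most $2^{-a-\lambda}$. Thus $K$ is $2^{-\lambda}$-uniform given $(G,W,\Theta(\mu))$. These variables determine whether Alice stops, all messages after R1, the words delivered for them, and $Z$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:strong}]
Theorems~\ref{th:upper} and~\ref{th:twin} give the upper bounds. When the claimed capacity is positive, apply Theorem~\ref{th:I} or~\ref{th:II} with $\xi$ small. The rate is at least $c-\rho_r-2\xi-o(1)$, we have $n=\Theta(k)$, and all message lengths tend to infinity. With part 1 of Lemma~\ref{le:list}, the two protocols have $5$ and $4+2\lceil\log L\rceil$ rounds. Part 2 gives the claims for the Hamming channel.\qed
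\end{proof}

\subsection{Protocols with Weak Reliability}

\begin{proof}[of Theorem~\ref{th:weak}]
Theorems~\ref{th:upper} and~\ref{th:twin} give the upper bounds. For the constructions, send each string uncoded. The receiver's list consists of the received string alone, or of the zero string if the received word is malformed. So $L=1$ and $c'=1$. A party that stops now outputs $\perp$.

If the budget is per-round and $\rho_r<1$, or if $\rho_r<1/2$, use Protocol I. Lemmas~\ref{le:sound} and~\ref{le:secret} still apply. They give secrecy, and they show that both outputs lie in $\{K,\perp\}$ except with negligible probability. In an undisturbed execution nobody stops.

If the channel is not fully controlled, infinitely many lengths have words $u,v$ with $v\notin N(u)$. Take the largest such length up to $\sqrt k$, and use Protocol II with a different last step. Alice sends $u$ if she has stopped, and $v$ otherwise. Bob outputs his key only if he receives $v$, which cannot happen when Alice has stopped. The proof of Theorem~\ref{th:II} again gives secrecy, and shows that both outputs lie in $\{K,\perp\}$ except with negligible probability. In an undisturbed execution both outputs are $K$.

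Both protocols have five rounds.\qed
\end{proof}

The first of these protocols runs in polynomial time, and so does the second once $u$ and $v$ are given.

\section{Concluding remarks}

Against an adversary who sees each message in full and has bounded storage, a corrupted channel yields as much key as a noiseless authenticated channel of rate $c$. The exception occurs on confusable channels, when Eve can store everything that one party receives and can then impersonate that party.

Several questions remain. We have not decided the boundary points $\rho_r=c/2$ and $\rho_r=1/2$. We have shown five rounds to be necessary only for weak reliability on the fully controlled channel with a total budget. Corruption in our model is limited message by message, and a corruption budget for the whole protocol would need different constructions. Finally, for mass surveillance one would like to bound the number of concurrent links that an adversary with a single memory can break. On a confusable channel she may then use the parties on one link to answer challenges on another.

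\appendix

\section{Proof of Lemma~\ref{le:list}}\label{ap:list}

\subsubsection{General channels.}
Let $m=\lceil j/((c-\xi)\log q)\rceil$ and $\theta=q^{-(c-\xi/2)m}$. Say that $y$ covers $x$ if $y\in N(x)$. Suppose that every nonempty subset of $\Sigma^m$ had at least a fraction $\theta$ of its elements covered by a single word. Then greedy choice would give a cover of size at most $1+(m\ln q)/\theta$, which is less than $\tau_m$ for large $m$. So there is a nonempty $A\subseteq\Sigma^m$ of which each word covers less than a fraction $\theta$.

Choose a codeword for each of the $2^j$ inputs, uniformly and independently from $A$. A fixed $y$ covers the codewords of more than $L$ inputs with probability at most $(2^j\theta)^{L+1}\le q^{-\xi m(L+1)/2}$. Since $\log|\mathcal Y_m|=O(m)$, the union bound over $y$ is below one for some $L=O(1/\xi)$. Fix a good code. The receiver lists the inputs whose codewords are covered by the received word. This proves part 1.

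\subsubsection{A sketch for Hamming errors.}
Write $p=\rho_w$ and fix $\zeta$ with $H_q(p)<\zeta<1$. For large $m$ we construct a randomized map $\Sk:\Sigma^m\to\Sigma^{\lfloor\zeta m\rfloor}$. For any fixed $x,y$ at distance at most $pm$, the word $x$ can be recovered from $y$ and $\Sk(x)$, except with probability $2^{-\Omega(\sqrt m)}$. Both algorithms run in polynomial time.

Choose $\eta>0$ with $p+2\eta<1-1/q$ and $H_q(p+2\eta)+5\eta<\zeta$. Let $b=\lceil\log_q m\rceil$, and let $w$ be the least multiple of $b$ with $w^2\ge m$. Pad $x$ and $y$ with the same symbols to length $w^2=m+o(m)$.

Arrange the positions in a $w\times w$ array, and rotate each row by an independent uniform shift. Each column then takes one uniform position from each row, independently across rows. By Hoeffding's inequality, all columns have error fraction at most $p+\eta$, except with probability $we^{-2\eta^2w}$. Fix shifts for which this holds.

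Now treat each column with its own independent randomness. Arrange it in $b$ rows of length $w/b$ and rotate these at random. Call the resulting columns \emph{blocks}. Also choose a universal hash function, described by $O(b)$ bits, from $\Sigma^b$ to $\lceil(H_q(p+2\eta)+\eta)b\log q\rceil$ bits. The sketch contains all random choices and the hash of every block of $x$.

The decoder searches $\Sigma^b$, which has at most $qm$ elements, for a word that has the right hash and lies within distance $(p+2\eta)b$ of the block of $y$. A ball of this radius has at most $q^{H_q(p+2\eta)b}$ elements. So a given block is decoded wrongly with probability at most $e^{-2\eta^2b}+q^{-\eta b}\le\eta$. The fractions of wrong blocks in the $w$ columns are independent. By Hoeffding's inequality their average is at most $2\eta$, except with probability $e^{-2\eta^2w}$.

To remove the remaining errors, regard the blocks as elements of the field of size $2^{\lceil b\log q\rceil}\ge w^2/b$. Add to the sketch their syndrome in a Reed--Solomon code that corrects a fraction $2\eta$ of errors. The syndrome takes $(4\eta+o(1))m$ symbols, the hashes take $(H_q(p+2\eta)+\eta+o(1))m$, and the random choices take $O(\sqrt m\log^2m)$. The total is at most $\lfloor\zeta m\rfloor$.

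\subsubsection{A code of low rate.}
There are constants $R_0>0$ and $L$, depending only on $q$ and $p$, and polynomial-time codes of rate at least $R_0$ that are list decodable from a fraction $p$ of errors with list size $L$. We recall the standard construction; compare \cite{GS00}.

Fix $p<p'<1-1/q$, and let $Q$ be a power of two. By the Johnson bound, a code of relative distance close enough to $1-1/q$ has at most a constant number $L_0$ of words in any ball of relative radius $p'$. Greedy search finds such a code, with $Q$ words and length $O(\log Q)$, in time polynomial in $Q$. Use it as the inner code for a Reed--Solomon code of length $Q$ over $\mathbb F_Q$.

At least a fraction $1-p/p'$ of the inner words suffer an error fraction of at most $p'$. Exhaustive inner decoding therefore gives at most $L_0Q$ points, and the transmitted polynomial passes through at least $(1-p/p')Q$ of them. If the outer rate is a small enough constant, Sudan's algorithm \cite{Sud97} finds all such polynomials, and their number is bounded by a constant. Padding handles all large input lengths and loses only a constant factor in rate.

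\subsubsection{The transmission.}
Put $\zeta=1-c+\xi/2$. Write the input as a word $x^0$ of $m_0=\lceil j/\log q\rceil$ symbols, and let $x^{i+1}=\Sk(x^i)$. Send $x^0,\dots,x^{J-1}$ uncoded, in separate rounds, and then send $x^J$ in the code of low rate. For each candidate for $x^J$, the receiver recovers $x^{J-1},\dots,x^0$ in turn.

The coins of $\Sk(x^i)$ are drawn after $x^i$ has been delivered. They are thus independent of $x^i$ and of its corrupted version. So the true candidate leads to $x^0$, except with probability $2^{-\Omega(\sqrt j)}$.

Choose $J=O(\log(1/\xi))$ with $\zeta^J/R_0\le\xi/4$. The total length is at most
\[
m_0\Bigl(\frac1{c-\xi/2}+\frac\xi4\Bigr)\le m_0\Bigl(\frac1{c-\xi}-\frac\xi4\Bigr)\le\frac{j}{(c-\xi)\log q}
\]
for large $j$. This proves part 2.\qed

\section{Proof of Lemma~\ref{le:tag}}\label{ap:tag}

\subsubsection{Construction.}
Put $\varepsilon=2^{-6a-\lambda-3}$. By Lemma~\ref{le:ext} there is $d=\Theta(\lambda)$, with $d\ge2a+\lambda+1$, for which we have three extractors with error $\varepsilon$ and $d$-bit seeds:
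\begin{itemize}
\item $E_X$ extracts $d$ bits from a $k$-bit source of entropy $\gamma k/2$;
\item $E_S$ extracts $d^2$ bits from a $d^4$-bit source of entropy $d^4/2$;
\item $E_Q$ extracts $d$ bits from a $d^2$-bit source of entropy $d^2/2$.
\end{itemize}
Let $\pre$ denote the first $d$ bits of a string. Let $e(\mu)\in\bits^{2a}$ be $\mu$ followed by its complement. Put $R_0=E_X(X,\pre(S))$, and for $i=1,\dots,2a$ put
\[
Q_i=E_S(S,R_{i-1}),\qquad F_i=E_X(X,\pre(Q_i)),\qquad V_i=E_Q(Q_i,F_i),
\]
\[
R_i=\begin{cases}F_i&\text{if }e_i(\mu)=0,\\E_X(X,V_i)&\text{if }e_i(\mu)=1.\end{cases}
\]
Define $\Tag(X,S,\mu)=R_{2a}$.

\subsubsection{Reduction to fixed strings.}
Fix distinct $\mu',\mu_0\in\bits^a$. Plain letters will refer to the computation of $\Tag(X,S,\mu')$, and a superscript $j$ to that of $\Tag(X^j,S^j,\mu_0)$. We shall prove that
\begin{equation}\label{eq:claim}
R_{2a}\text{ is }(4\cdot9^a\varepsilon)\text{-uniform given }\bigl(D,S,(R^j_{2a})_{j\le t}\bigr).
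\end{equation}
Suppose that $\mu=\mu_0$ and the forger succeeds with $\mu'$. Then the forger's function, evaluated at $(D,S,\mu_0,(R^j_{2a})_j)$, outputs $R_{2a}$. By \eqref{eq:claim} this has probability at most $2^{-d}+4\cdot9^a\varepsilon$. The sum over the fewer than $4^a$ pairs $(\mu',\mu_0)$ is at most $2^{-\lambda}$, as required.

\subsubsection{Two rules.}
We build a record $\Gamma$, starting from $\Gamma=D$. A variable is \emph{left} if it is a function of $(X,X^1,\dots,X^t,\Gamma)$, and \emph{right} if it is a function of $(S,\Gamma)$. To \emph{publish} a left or right variable is to append it to $\Gamma$. The two sides are initially independent given $\Gamma$, and publishing preserves this. Below, uniformity is always given the current $\Gamma$.
\begin{enumerate}
\item[(a)] Publishing a variable of one side does not change the distance from uniform of a variable of the other side. This follows from conditional independence.
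\item[(b)] Let a seed $V$ on one side be $\eta$-uniform, and let $G$ be on the other side. Suppose that $(G,\Gamma)$ is $\eta'$-close to a pair that meets the entropy requirement of the extractor $E$. After $V$ is published, $E(G,V)$ is on the side of $G$ and is $(\eta+2\eta'+\varepsilon)$-uniform.
\end{enumerate}
For (b), conditional independence makes the distance in question the expectation of a $[0,1]$-valued function of $(V,\Gamma)$. Replacing $V$ by an independent uniform seed changes this expectation by at most $\eta$. For such a seed it is at most $2\eta'+\varepsilon$, by the triangle inequality.

Until the last step we publish only $O(atd^2)=O(\lambda^3)$ bits. So $X$ and $S$ always meet the requirements of $E_X$ and $E_S$.

\subsubsection{Induction.}
We maintain that after stage $i$ the variables $R_i$ and $R_i^j$ are left, and that $R_i$ is $\eta_i$-uniform. Call stage $i$ \emph{exposed} if at its end all $R_i^j$ are functions of $\Gamma$. In stage $0$ publish $\pre(S)$ and then all $\pre(S^j)$. This gives the invariant with $\eta_0=\varepsilon$. In stage $i\ge1$, write $\eta=\eta_{i-1}$ and proceed as follows.
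\begin{enumerate}
\item If stage $i-1$ is exposed, the $Q_i^j$ are right. In that case publish them.
\item Publish $R_{i-1}$. Now $Q_i$ is right and $(\eta+\varepsilon)$-uniform. Publish the left variables $R_{i-1}^j$, which makes all $Q_i^j$ right. If stage $i-1$ is exposed, item 1 has made the $R_i^j$ left, and we publish them too.
\item Publish $\pre(Q_i)$. Now $F_i$ is left and $(\eta+2\varepsilon)$-uniform. Publish the right variables $\pre(Q_i^j)$, which makes all $F_i^j$ left.
\item This item is carried out only if $e_i(\mu')=1$. Item 3 published $(t+1)d$ bits. So $(Q_i,\Gamma)$ is $(\eta+\varepsilon)$-close to a pair with entropy at least $d^2-(t+1)d\ge d^2/2$. Publish $F_i$. Now $V_i$ is right and $(3\eta+5\varepsilon)$-uniform. Publish the left variables $F_i^j$, and then $V_i$. Now $R_i$ is left and $(3\eta+6\varepsilon)$-uniform.
\item Publish the right variables $Q_i^j$, which makes all $R_i^j$ left.
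\end{enumerate}
Every variable with a superscript is published from the side opposite to the current nearly uniform variable, so rule (a) applies each time. The invariant holds with $\eta_i=3\eta_{i-1}+6\varepsilon$, and hence $\eta_i\le4\cdot3^i\varepsilon$.

Since $\mu'\ne\mu_0$, some $i$ has $e_i(\mu')=1$ and $e_i(\mu_0)=0$. At that stage $R_i^j=F_i^j$ is published in item 4, so the stage is exposed. By item 2, all later stages are exposed as well. Finally publish $S$. By rule (a), $R_{2a}$ is still $\eta_{2a}$-uniform, and $\Gamma$ now determines $D$, $S$ and all $R^j_{2a}$. This proves \eqref{eq:claim}.\qed

\end{document}
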